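# A Coulomb Threshold for Collision-Free Leader-Follower Formation of Point Agents under Time-Triggered Switching of Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Leader-following consensus with added pairwise repulsion is analyzed for velocity-controlled point agents in $\mathbb R^p$, $p\ge2$, whose directed network switches on a time schedule. For a repulsion that grows like $r^{-\kappa}$ at short distance and has small range and strength, the outcome is decided by the Coulomb exponent $\kappa=p-1$. Below it, no dwell time is needed. For every schedule of a finite family of leader-rooted graphs, the agents never collide, and they reach the formation from almost every initial configuration. The residual error is proportional to the leader speed and the disturbances, which must be small relative to the gains. Above it, no average dwell time suffices. On one fixed network with saturated consensus terms, periodic schedules with a fixed chatter bound and arbitrarily large average dwell time keep an open set of initial configurations out of formation forever. Fast switching does the same to the unsaturated law. For saturated laws, both conclusions extend, within any prescribed tolerance, to uncertain Brunovsky agents of any order that exchange a reference state.*

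## Nomenclature

| Symbol | Meaning |
|---|---|
| $N,\ p,\ n$ | Number of followers, dimension of space, order of the dynamics |
| $\psi_i,\ e_i,\ E$ | Formation offset, tracking error, $\max_i\lVert e_i\rVert_\infty$ |
| $\Delta$ | Spacing of the desired formation |
| $a_{ij},\ L,\ T$ | Edge weight, in-degree bound, halving time of the network |
| $K,\ m,\ \varphi$ | Repulsive force, its magnitude, its profile |
| $R,\ \varpi,\ \kappa$ | Range, strength and exponent of the repulsion |
| $\tau_a,\ N_0$ | Average dwell time, chatter bound |
| $\lVert\cdot\rVert,\ \circ,\ \mathbf 1$ | Euclidean norm, componentwise product, vector of ones |

## 1 Introduction

Distributed formation controllers are commonly the sum of two terms. A consensus term pulls each agent toward its place, and a repulsive term keeps it away from other bodies [1,2]. The two can cancel, so that agents block one another. Whether the team reaches its formation is therefore a basic question, even for velocity-controlled agents.

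The classical answers rest on a potential. Navigation functions give convergence from almost every initial state, which is the most that topology allows [3,4]. Flocking analyses use the energy of undirected interactions [5,6], and a common Lyapunov function has been used for intermittent sensing [7]. Other designs add circulating fields [8] or a deadlock-resolution mode [9]. Consensus over switching directed graphs is well understood without repulsion [10], but it is not a gradient flow, and these energy arguments do not cover it.

Recent work has not closed this gap. Ban, Djouadi and Tomsovic [11] show that bounded trajectories of a Lennard-Jones formation converge to some equilibrium. Şekercioğlu, De Carli and Dimarogonas [12] obtain an average-dwell-time condition for undirected graphs, with initial errors below the saddle level of a barrier function. Koulong and Pakniyat [1] combine uncertain high-order agents, $1/r$ repulsion and time-triggered switching among leader-rooted directed graphs, and propose a minimum average dwell time. Their estimate treats repulsion as a bounded input, so the resulting ultimate bound does not distinguish a completed formation from a blocked one.

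This paper shows that, for weak short-range repulsion, the deciding quantity is the steepness of the force. To our knowledge, neither an almost-global convergence theorem for consensus with repulsion under arbitrary directed switching nor such a threshold was previously known.

The contributions are as follows.

1. For repulsion weaker than Coulomb's law, we prove collision avoidance from every collision-free configuration and convergence from almost every one, without a dwell time. The volume of slowly converging configurations decays exponentially. The range, strength, leader speed and disturbances must satisfy explicit smallness conditions (Theorem 4.1).
2. For short-range repulsion at least as steep as Coulomb's law, we construct a saturated network on which no average dwell time ensures almost-global convergence. For strictly steeper repulsion, fast switching also defeats the unsaturated law (Theorem 4.2).
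3. For saturated laws, we transfer both results to agents of any order with unknown locally Lipschitz dynamics. There the repulsion acts on a communicated reference state (Proposition 4.4).

Several ingredients have earlier origins. Harmonic navigation uses Earnshaw's principle to exclude local minima [13]. Our volume estimate follows Rantzer's density method [14], which has been applied to navigation [15] and to switched systems [16]. Stabilization of a saddle with negative trace is familiar from vibrational and rotational control [17,18], and the device of permuting eigendirections appears in [19]. The inner loop for high-order agents is funnel control [20].

Section 2 states the problem, and Section 3 develops the tools. Section 4 contains the theorems, Section 5 evaluates the constants in an example, and Section 6 concludes. The safety and inner-loop proofs are in the Appendix.

## 2 Problem Formulation

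Let $p\ge2$. Follower $i\in\mathcal N=\{1,\dots,N\}$ has position $x_i=x_i^1\in\mathbb R^p$ and Brunovsky dynamics

$$\dot x_i^k=x_i^{k+1}\ \ (k<n),\qquad \dot x_i^n=f_i(x_i^1,\dots,x_i^n)+u_i+w_i(t). \tag{1}$$

The unknown function $f_i$ is locally Lipschitz, and the unknown disturbance $w_i$ is bounded and measurable. Most of the analysis concerns the velocity-controlled case

$$\dot x_i=u_i+w_i(t). \tag{2}$$

The leader follows a Lipschitz path $x_0(t)$, and there may be finitely many fixed point obstacles. Followers, leader and obstacles are called *bodies*. The leader and the obstacles are *passive*, meaning that they do not react to repulsion. We write $x_j$ for the position of body $j$ and $r_{ij}=\|x_i-x_j\|$. A configuration is *collision-free* if all these distances are positive.

Given offsets $\psi_i$, the tracking errors are

$$e_i=x_i-x_0-\psi_i,\qquad e_0=0,\qquad E=\max_{i\in\mathcal N}\|e_i\|_\infty .$$

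**Repulsion.** A repulsion law of range $R$ is a function $m\ge0$ that vanishes for $r>R$. It defines

$$K(z)=m(\|z\|)\frac z{\|z\|},\qquad F_i=\sum_{j\ne i}K(x_i-x_j),$$

where the sum runs over all bodies. Its local exponent is $\kappa(r)=-rm'(r)/m(r)$.

A *profile* is a nonincreasing function $\varphi\in C^1(0,\infty)$ with $\varphi(0^+)=\infty$ and $\varphi=0$ on $[1,\infty)$. It generates the laws $m(r)=\varpi\varphi(r/R)$, $\varpi>0$.

**Definition 2.1.** A profile is *sub-Coulomb* if, for some $C\ge0$,

$$\varphi'(s)+(p-1)\frac{\varphi(s)}s\ \ge\ \varphi(s)-C,\qquad 0<s\le1. \tag{3}$$

**Network.** The weight $a_{ij}(t)\ge0$ describes the edge from $j\in\mathcal N\cup\{0\}$ to $i\in\mathcal N$, with $a_{ii}=0$. Switching is *time-triggered*: the weights are measurable functions of time and do not depend on the state. A graph is *leader-rooted* if it has a directed path from $0$ to every follower.

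A signal $\sigma$ that selects graphs from a finite family has average dwell time $\tau_a$ and chatter bound $N_0$ [21] if its number of switches in every interval $(t,t')$ satisfies

$$N^\sigma(t,t')\le N_0+\frac{t'-t}{\tau_a}. \tag{4}$$

Let $\Phi$ be the transition matrix of the scalar consensus system $\dot e_i=\sum_{j=0}^Na_{ij}(t)(e_j-e_i)$, $e_0=0$.

**Assumption 2.1.** There are $L,T>0$ such that $\sum_ja_{ij}(t)\le L$ and $\|\Phi(t+T,t)\|_\infty\le\frac12$ for all $i$ and $t\ge0$.

This asks only that the network converge uniformly in the absence of repulsion. The graph may be disconnected at every instant.

**Assumption 2.2.** At every time, the points $x_0+\psi_i$, the leader and the obstacles are pairwise at least $\Delta>0$ apart.

**Definition 2.2.** A switching signal *traps* the system if there is a nonempty open set of initial configurations whose solutions exist and satisfy $E(t)\ge\frac12$ for all $t\ge0$.

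## 3 Methodology

### 3.1 Local Synchronization Error

Follower $i$ computes from relative positions the consensus velocity

$$v_i=\operatorname{sat}_i\Big(\sum_{j=0}^Na_{ij}(t)(e_j-e_i)\Big). \tag{5}$$

Each $\operatorname{sat}_i$ is a scalar $C^1$ function, applied componentwise, with slope in $[0,1]$. It equals the identity on $[-V,V]$, where $V>0$. The linear law is the case $V=\infty$.

The first lemma is classical [10]. We include the proof to show that $T$ is independent of the signal.

**Lemma 3.1.** *Suppose that the graph is always leader-rooted, its nonzero weights are at least $\underline a>0$, and its in-degrees are at most $L$. Then Assumption 2.1 holds with $T$ depending only on $N,L,\underline a$.*

*Proof.* The vector $y(t')=\mathbf 1-\Phi(t',t)\mathbf 1\ge0$ solves the consensus system with $y_0=1$. Suppose that $y_j(t_1)\ge\theta$ on a proper subset $S$ of the nodes containing $0$. Then $y_j(t')\ge\theta e^{-L(t'-t_1)}$ on $S$ for $t'\ge t_1$.

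At every instant some edge leaves $S$. Hence some $i\notin S$ satisfies $\int_{t_1}^{t_1+1}\sum_{j\in S}a_{ij}\ge\underline a/N$. Integrating $\dot y_i\ge-Ly_i+\sum_{j\in S}a_{ij}y_j$ gives $y_i(t_1+1)\ge\theta e^{-L}\underline a/N$. After $N$ such steps,

$$\|\Phi(t+N,t)\|_\infty\le1-\big(e^{-L}\min\{1,\underline a/N\}\big)^N .$$

Iterating this bound gives $T$. ∎

**Lemma 3.2.** *Let Assumption 2.1 hold, let $0<h\le V/L$, and let $\dot e_i=v_i+g_i$ with $\|g_i(t)\|_\infty\le g(t)$. Then $E(t')\le E(t)+\int_t^{t'}g$ for $t'\ge t$, and*

$$E(t+T)\le E(t)-\tfrac12\min\{E(t),h\}+\int_t^{t+T}g. \tag{6}$$

*Proof.* Work in one coordinate. Put $h'=\min\{E(t),h\}$ and

$$\bar e_0=E(t)-h',\qquad \bar e_i(t')=E(t)-h'+h'[\Phi(t',t)\mathbf 1]_i .$$

These numbers differ by at most $h'$, and $Lh'\le V$. Thus $\bar e$ solves the saturated system with $g_i=0$.

Let $D=\max_{0\le i\le N}(e_i-\bar e_i)$, so that $D(t)\le0$. At almost every time, $\dot D$ is the derivative of a maximizing term. The term $i=0$ is constant. If $i\ge1$ is maximizing, then $e_j-e_i\le\bar e_j-\bar e_i$ for all $j$, and monotonicity of $\operatorname{sat}_i$ gives $\dot D\le g$. Therefore $e_i(t')\le\bar e_i(t')+\int_t^{t'}g$. The same argument applies to $-e$. ∎

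### 3.2 Linearized Repulsion

For a unit vector $\nu$,

$$DK(r\nu)=\frac{m(r)}r\Big(I-(1+\kappa(r))\nu\nu^\top\Big),\qquad \operatorname{div}K=m'+(p-1)\frac mr. \tag{7}$$

Repulsion stretches the $p-1$ tangential directions and compresses the radial one. It expands volume exactly where $\kappa(r)<p-1$. The traceless part of $DK$ is a multiple of

$$A(\nu)=\tfrac1pI-\nu\nu^\top .$$

The next lemma shows that moving one agent around another can produce any linear deformation of determinant one, in a way that survives perturbation.

**Lemma 3.3.** *Let $\nu_*$ be a unit vector and $P\in SL(p)$. There are a chart $\chi$ of $SL(p)$ with $\chi(P)=0$, constants $\Theta,\Lambda>0$, and $\Lambda$-Lipschitz loops $\nu_\theta:[0,\Theta]\to S^{p-1}$ based at $\nu_*$ with the following properties. The loops depend continuously, in the uniform norm, on $\theta$ in the closed unit ball of $\mathbb R^{p^2-1}$. The solution of $\dot Y=A(\nu_\theta)Y$, $Y(0)=I$, satisfies*

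$$\|\chi(Y(\Theta))-\theta\|<1 .$$

*Proof.* Let $\mathcal U$ consist of the coordinate vectors $\mathbf i_k$ and the vectors $(\mathbf i_k\pm\mathbf i_l)/\sqrt2$, $k<l$. The matrices $A(\nu)$, $\nu\in\mathcal U$, span the traceless symmetric matrices, whose commutators span the skew matrices. Since $SL(p)$ is connected, it is covered by the products

$$\Pi(t)=e^{t_kA(\nu_k)}\cdots e^{t_1A(\nu_1)},\qquad \nu_l\in\mathcal U,\ t\in\mathbb R^k .$$

There are countably many such maps, so by Sard's theorem one of them is a submersion at some point. Multiplying by further factors moves its value there to $P$.

Each $\nu\in\mathcal U$ belongs to an orthonormal frame in $\mathcal U$. The matrices $A$ of a frame commute and sum to zero. Adding a common time to all members of a frame therefore leaves the product unchanged, so we may take all times positive.

After rescaling a chart, the submersion has a continuous section $t(\theta)$ over the closed unit ball, with positive entries and $\chi(\Pi(t(\theta)))=\theta$. Appending one more frame makes the total time independent of $\theta$.

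Let $\nu_\theta$ start at $\nu_*$, rest at each $\nu_l$ for time $t_l(\theta)$, and return to $\nu_*$, traveling along fixed arcs. As the travel times tend to zero, $Y(\Theta)\to\Pi(t(\theta))$ uniformly in $\theta$. Fix them sufficiently small. ∎

## 4 Main Result

### 4.1 Distributed Control Law

For the agents (2), the controller is

$$u_i=v_i+F_i. \tag{8}$$

It has no memory and uses only relative positions and the formation offsets.

For the agents (1), follower $i$ runs (8) on a reference point $\xi_i$ and tracks that point:

$$\dot\xi_i=v_i(t,\xi)+F_i(t,\xi),\qquad \xi_i(0)=x_i(0), \tag{9}$$

$$y_i=\sum_{k=0}^{n-1}\binom{n-1}k\tau^kx_i^{k+1},\qquad u_i=-\frac{y_i-\xi_i}{\eta^2-\|y_i-\xi_i\|^2}. \tag{10}$$

Here $\tau,\eta>0$, and in (9) every follower position $x_j$ is replaced by $\xi_j$. Reference points are shared along the graph and between agents whose reference points are within range.

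### 4.2 Leader-Follower Formation below the Threshold

Put $h=\min\{V/L,\ \Delta/(8\sqrt p)\}$. For a given solution, let $J_*$ be the first integer $J\ge0$ with $E(JT)\le h$, or $\infty$ if there is none.

**Theorem 4.1.** *Consider (2) and (8) under Assumptions 2.1 and 2.2, with $m(r)=\varpi\varphi(r/R)$ and $\varphi$ sub-Coulomb. Suppose that $\|\dot x_0\|+\|w_i\|\le\varepsilon$ for all $i$, and that*

$$\varepsilon\le\frac h{8T},\qquad pNLR+CN^2\varpi\le\frac h{8T}. \tag{11}$$

1. ***Collision and obstacle avoidance.*** *Every solution starting from a collision-free configuration exists and is collision-free for all $t\ge0$. If the functions $\operatorname{sat}_i$ are bounded, all distances stay above some $d>0$ and all inputs are bounded. These bounds do not depend on the switching signal, and they depend on the initial configuration only through its least distance.*

2. ***Formation.*** *For almost every initial configuration, $J_*<\infty$. The repulsion then vanishes for all $t\ge J_*T$, and*
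$$E(t)\le2^{-l}h+3\varepsilon T\qquad\text{for } t\ge(J_*+l)T,\quad l=0,1,\dots \tag{12}$$

3. ***Convergence time.*** *The initial configurations with $E(0)\le E_0$ and $J_*\ge J$ have Lebesgue measure at most*
$$(pN)!\,(2R)^{pN}\exp\Big(\frac{E_0-Jh/4}R\Big). \tag{13}$$

*Proof.* The diagonal entries of $\Phi(t+T,t)$ are at least $e^{-LT}$, so $LT\ge\ln2$. Hence (11) implies $NR\le\Delta/64$. In particular, at most one passive body, and at most $N$ bodies in all, act on any follower. Item 1 is proved in Appendix A.1.

**Part 1: capture.** If $E\le2h$, each follower is within $\Delta/4$ of its place. All distances are then at least $\Delta/2>R$, so $F=0$.

Suppose $E(jT)\le h$. On $[jT,(j+1)T]$, Lemma 3.2 gives $E\le h+\varepsilon T<2h$ for as long as $E\le2h$. Thus $F=0$ on the whole interval, and

$$E((j+1)T)\le\tfrac12E(jT)+\varepsilon T\le h .$$

Induction gives (12) whenever $J_*<\infty$.

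**Part 2: staying out of formation requires repulsion.** Let

$$M(t)=\sum_{i\in\mathcal N}\sum_{j\ne i}m(r_{ij}(t)).$$

If $J_*\ge J$, then $E(jT)>h$ for all $j<J$. Sum (6) over these $j$, with $g=M+\varepsilon$ and $\varepsilon T\le h/8$. This gives

$$\int_0^{JT}M\,dt\ \ge\ E(JT)-E(0)+\tfrac38Jh. \tag{14}$$

**Part 3: repulsion expands volume.** Let $\mathcal X$ be the closed-loop vector field on $\mathbb R^{pN}$. The consensus terms have divergence at least $-pNL$. By (3) and (7), each body within range of follower $i$ adds at least $(m(r_{ij})-C\varpi)/R$. By (11),

$$\operatorname{div}\mathcal X\ \ge\ \frac{M-CN^2\varpi}R-pNL\ \ge\ \frac1R\Big(M-\frac h{8T}\Big). \tag{15}$$

The field is measurable in time and $C^1$ in the state, with locally bounded derivative. The same weights act on every solution. By item 1, the map $\Xi:e(0)\mapsto e(JT)$ is therefore an injective $C^1$ map on the collision-free configurations.

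On the set $\mathcal A_J=\{J_*\ge J\}$, Liouville's formula, (14) and (15) give

$$\det D\Xi\ \ge\ \exp\Big(\frac{E(JT)-E(0)+Jh/4}R\Big).$$

Changing variables,

$$e^{Jh/(4R)}\int_{\mathcal A_J}e^{-\|e\|_\infty/R}\,de\ \le\int_{\mathcal A_J}e^{-\|\Xi(e)\|_\infty/R}\det D\Xi\,de\ \le\int_{\mathbb R^{pN}}e^{-\|e\|_\infty/R}\,de .$$

The last integral equals $(pN)!\,(2R)^{pN}$, which proves (13). Letting $J\to\infty$ for each $E_0$ shows that $\{J_*=\infty\}$ is a null set. ∎

**Remark 4.1 (Fast leaders).** In the setting of Lemma 3.1, multiply all weights by $k$ and replace $\operatorname{sat}_i(\cdot)$ by $k\operatorname{sat}_i(\cdot/k)$. Then $(L,V,T)$ becomes $(kL,kV,T/k)$, and $h$ is unchanged. A large $k$ thus accommodates any given $\varepsilon$ and makes the residual error in (12) arbitrarily small.

### 4.3 Failure of Average Dwell-Time Requirements above the Threshold

**Theorem 4.2.** *Fix $p-1<\kappa_1\le\kappa_2$. Consider (2) and (8) with a leader at rest and no obstacles or disturbances. For each item below there are a formation of $N=2^{p+1}$ followers with spacing $\Delta=1$, a finite family of leader-rooted graphs, functions $\operatorname{sat}_i$ and a number $R_0>0$, all depending only on $p,\kappa_1,\kappa_2$, such that the item holds for every repulsion law $m$ of range $R\le R_0$ that is $C^1$ near a radius $r$.*

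1. ***Saturated law.*** *The functions $\operatorname{sat}_i$ are bounded. If $m(r)=\sqrt p+r$ and $p-1\le\kappa(r)\le\kappa_2$, there is $N_0$ such that, for every $\tau_a>0$, some periodic signal satisfying (4) traps the system.*

2. ***Linear law.*** *The functions $\operatorname{sat}_i$ are the identity. If $m(r)=p$ and $\kappa_1\le\kappa(r)\le\kappa_2$, some periodic piecewise constant signal traps the system.*

*Proof.* Put the leader at the origin. For each $\alpha\in\{\pm1\}^p$, take a follower $o(\alpha)$ with offset $\alpha$ and a follower $b(\alpha)$ with offset $2\alpha$. The second will block the first. Define

$$z_\alpha=x_{o(\alpha)}-x_{b(\alpha)},\qquad c_\alpha=e_{o(\alpha)}+e_{b(\alpha)}-\alpha .$$

Then

$$e_{o(\alpha)}=\alpha+\tfrac12(c_\alpha+z_\alpha),\qquad e_{b(\alpha)}=\tfrac12(c_\alpha-z_\alpha).$$

Let $\mathcal D$ be the region where all $\|z_\alpha\|,\|c_\alpha\|\le\frac14$. In $\mathcal D$ we have $E\ge\frac34$, and both members of pair $\alpha$ are within $\frac14$ of $2\alpha$. Taking $R_0\le\frac1{64}$ ensures that repulsion acts only within pairs. Note that $r\le R$, because $m(r)>0$.

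**Part 1: the network for item 1.** Put $\nu_*=\mathbf 1/\sqrt p$ and extend it to an orthonormal basis. Let $P\in SL(p)$ permute this basis cyclically, up to sign. Take $\Theta,\Lambda$ from Lemma 3.3, and set

$$V_b=4+2(\sqrt p+1)\big(1+(1+\kappa_2)\Lambda\big).$$

Choose odd saturations equal to the identity on $[-2,2]$. For $o(\alpha)$, let the saturation equal $3$ on $[6,\infty)$. For $b(\alpha)$, let it equal $V_b$ on $[2V_b,\infty)$. The graphs have the following edges, for all $\alpha$:

- $\mathcal G_*$ has $0\to o(\alpha)$, $0\to b(\alpha)$ and $o(\alpha)\to b(\alpha)$, with weight $1$.
- $\mathcal G_\gamma$, for $\gamma\in\{\pm1\}^p$, has $0\to o(\alpha)$ and $o(\alpha\circ\gamma)\to b(\alpha)$, with weight $4V_b$.

In $\mathcal D$, all arguments in (5) are at most $\frac74$ in size under $\mathcal G_*$, so none saturates. Under $\mathcal G_\gamma$ they all saturate fully, giving $v_{o(\alpha)}=-3\alpha$ and $v_{b(\alpha)}=V_b\,\alpha\circ\gamma$. Hence $z=\alpha\circ z_\alpha$ and $c=\alpha\circ c_\alpha$ obey the same equations for every pair:

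$$\mathcal G_*:\quad\dot z=-2(z+\mathbf 1)+2K(z),\qquad\dot c=z-c, \tag{16}$$

$$\mathcal G_\gamma:\quad\dot z=-3\cdot\mathbf 1-V_b\gamma+2K(z),\qquad\|\dot c\|\le2\sqrt p\,V_b. \tag{17}$$

The equation for $z$ involves neither $c$ nor the other pairs. Since $m(r)=\sqrt p+r$, the point $z_*=r\nu_*$ is an equilibrium of the $z$-equation in (16). It is a saddle, with tangential eigenvalue $2\sqrt p/r$.

**Part 2: a burst that permutes the eigendirections.** We construct a finite sequence of graphs $\mathcal G_\gamma$, called the *burst*, whose flow returns $z_*$ to itself with derivative a positive multiple of $P$.

Put $\omega=2(1+\kappa(r))m(r)/r$ and $t_b=\Theta/\omega\le\Theta r$. For $\|\theta\|\le1$ and $\|\zeta\|\le\delta$, define

$$z^{\rm ref}(t)=r\nu_\theta(\omega t)+\frac t{t_b}\zeta,\qquad0\le t\le t_b .$$

This path solves the $z$-equation in (17) with $\gamma$ replaced by

$$\bar\gamma(t)=\big(2K(z^{\rm ref})-3\cdot\mathbf 1-\dot z^{\rm ref}\big)/V_b .$$

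For small $\delta$, the choice of $V_b$ gives $\bar\gamma(t)\in[-1,1]^p$.

For a path $z(t)$, let $B$ be the transition matrix of $\dot Y=2DK(z(t))Y$ over $[0,t_b]$, and put $\hat B=B/(\det B)^{1/p}$. By (7), the traceless part of $2DK(r\nu)$ is $\omega A(\nu)$. Along $z^{\rm ref}$ with $\zeta=0$, the matrix $\hat B$ is therefore the matrix $Y(\Theta)$ of Lemma 3.3. Fix $\delta>0$ so small that $\|\chi(\hat B)-\theta\|<1$ for all $(\theta,\zeta)$.

Divide $[0,t_b]$ into $Q$ equal intervals. On each, replace every component of $\bar\gamma$ by the function with the same mean that equals first $+1$ and then $-1$. The resulting signal $\gamma(t)$ has at most $(p+1)Q$ constant pieces and depends continuously on $(\theta,\zeta)$ in $L^1$. Moreover, $\int_0^t(\gamma-\bar\gamma)=O(1/Q)$ uniformly.

By Gronwall's inequality, the solution $z$ of (17) starting at $z_*$ tends uniformly to $z^{\rm ref}$ as $Q\to\infty$. Continuity of $DK$ then gives uniform convergence of $B$. For large $Q$, the true solution thus satisfies

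$$\|\chi(\hat B)-\theta\|<1,\qquad\|z(t_b)-z_*-\zeta\|<\delta \tag{18}$$

for all $(\theta,\zeta)$. The continuous map

$$(\theta,\zeta)\mapsto\big(\theta-\chi(\hat B),\ \zeta-z(t_b)+z_*\big)$$

sends the product of the two closed balls into itself. At a Brouwer fixed point, $z(t_b)=z_*$ and $B=\beta P$ for some $\beta>0$. Fix this burst. It does not depend on $\tau_a$.

**Part 3: arbitrarily long rests.** Repeat periodically the burst followed by $\mathcal G_*$ for a time $T_*$. This signal satisfies (4) with $N_0=(p+1)Q+1$ whenever $T_*\ge N_0\tau_a$.

The period map of the $z$-equation fixes $z_*$. Its derivative there is $\beta DP$, where

$$D=\exp\big(T_*(2DK(z_*)-2I)\big).$$

The matrix $D$ is diagonal in the chosen basis. Since $\kappa(r)\ge p-1$, Eqn. (7) gives $\det D\le e^{-2pT_*}$. Because $P$ is a signed cyclic permutation,

$$(\beta DP)^p=\pm\beta^p(\det D)\,I .$$

The spectral radius is therefore at most $\beta e^{-2T_*}$. Choose $T_*\ge\max\{1,N_0\tau_a\}$ so large that this is less than $1$. Solutions starting near $z_*$ then stay near the periodic orbit, and in particular satisfy $\|z\|\le\frac1{16}$ forever.

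It remains to bound $c$. Require $2\sqrt p\,V_b\Theta R_0\le\frac1{16}$. If $\|c\|\le\frac18$ before a burst, then $\|c\|\le\frac3{16}$ during it. By (16), this bound persists through the rest, at whose end

$$\|c\|\le\tfrac1{16}+\tfrac18e^{-1}<\tfrac18 .$$

So the solution never leaves the interior of $\mathcal D$, provided every pair starts with $\|c\|<\frac18$ and $z$ near $z_*$. These conditions define an open set, which proves item 1.

**Part 4: the linear law.** Let $\mathcal G'_\gamma$ have the edges $0\to o(\alpha)$ and $0\to b(\alpha)$ with weight $1$, and $o(\alpha\circ\gamma)\to b(\alpha)$ with a weight $W$ chosen below.

Take a Lipschitz loop $\nu$ of period $1$ on the unit sphere that rests equally long at each coordinate vector and travels quickly between them. With bars denoting time averages, we can arrange, for some $\delta_1>0$,

$$\|p\bar\nu-\mathbf 1\|\le\tfrac1{16},\qquad I-(1+\kappa_1)\overline{\nu\nu^\top}\preceq-\delta_1I .$$

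Put $z(t)=r\nu(t/(\tau_1r))$. Over one period, the transition matrix of $\dot Y=2DK(z)Y$ is

$$I+2p\tau_1\big(I-(1+\kappa(r))\overline{\nu\nu^\top}\big)+O(\tau_1^2).$$

For a small $\tau_1$ independent of $m$, its norm is at most $1-p\delta_1\tau_1$. The transition matrix over any interval of length $t$ is then bounded by $C_1e^{-t/(C_1r)}$, with $C_1$ independent of $m$.

Let $e_o$ be the periodic solution of $\dot e_o=-e_o+K(z)$, so that $e_o=p\bar\nu+O(r)$. Put $e_b=e_o-z-\mathbf 1$. For small $R_0$, both $\|e_o-\mathbf 1\|$ and $\|e_b\|$ are at most $\frac1{10}$. The vectors $\gamma\circ e_o-e_b$ lie within $\frac14$ of the vertices $\gamma$, so their convex hull contains the ball of radius $\frac34$ about $0$.

The vector $\dot e_b+e_b+K(z)$ is bounded independently of $m$. For a fixed large $W$ there are therefore measurable periodic convex coefficients $\lambda_\gamma(t)$ with

$$\dot e_b=-e_b+W\sum_\gamma\lambda_\gamma(t)(\gamma\circ e_o-e_b)-K(z).$$

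Thus $e_{o(\alpha)}=\alpha\circ e_o$, $e_{b(\alpha)}=\alpha\circ e_b$ is a periodic solution in the interior of $\mathcal D$ for the mixed weights $\sum_\gamma\lambda_\gamma\mathcal G'_\gamma$. Its variational equations, with variations marked by tildes, have the form

$$\dot{\tilde c}_\alpha=-\tilde c_\alpha+\frac W2\sum_\gamma\lambda_\gamma(\tilde c_{\alpha\circ\gamma}-\tilde c_\alpha)+O(\tilde z),\qquad \dot{\tilde z}_\alpha=2DK(z_\alpha)\tilde z_\alpha+O(\tilde c,\tilde z).$$

The implied constants do not depend on $m$. The homogeneous part of the first equation contracts $\max_\alpha\|\tilde c_\alpha\|$ at rate $1$.

On any finite interval $[0,t_1]$, let $X$ and $Z$ be the suprema of $e^{t/2}\max_\alpha\|\tilde c_\alpha\|$ and $e^{t/2}\max_\alpha\|\tilde z_\alpha\|$, and let $X_0,Z_0$ be the initial values. For small $r$, variation of constants gives

$$X\le X_0+C_2Z,\qquad Z\le C_2Z_0+C_2r(X+Z).$$

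If $R_0$ is small, these inequalities bound $X+Z$ independently of $t_1$. The periodic solution is therefore exponentially stable, and the period map sends a small closed ellipsoid about its initial point into the interior of that ellipsoid.

Finally, divide the period into short intervals, and on each activate the graphs $\mathcal G'_\gamma$ in turn for the times $\int\lambda_\gamma$. As in Part 2, solutions starting in the ellipsoid converge uniformly over one period as the intervals shrink. For a fine enough division they stay in $\mathcal D$ and return to the ellipsoid. This proves item 2. ∎

**Corollary 4.3 (Coulomb threshold).** *Let $\varphi$ be a profile for which $\kappa_0=\lim_{s\to0}(-s\varphi'(s)/\varphi(s))$ exists and is finite. Consider (2) and (8) with $m(r)=\varpi\varphi(r/R)$, a leader at rest and $w=0$.*

1. *Let $\kappa_0<p-1$. Fix any formation satisfying Assumption 2.2, any functions $\operatorname{sat}_i$ and any finite family of leader-rooted graphs. For all sufficiently small $R$ and $\varpi$, and for every switching signal, $E(t)\to0$ from almost every initial configuration.*
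2. *Let $\kappa_0>p-1$. There is a choice of these data for which, for all sufficiently small $R$ and $\varpi$, signals with a common chatter bound and arbitrarily large average dwell time trap the system.*

*Proof.* In the first case, the left side of (3) equals $(p-1-\kappa_0+o(1))\varphi/s$, which exceeds $\varphi$ near $0$. Elsewhere (3) holds by continuity. Apply Lemma 3.1 and Theorem 4.1.

In the second case, $m(r)=\sqrt p+r$ has a root, and at the root $\varphi(r/R)\ge\sqrt p/\varpi$. Hence $r/R\to0$ and $\kappa(r)\to\kappa_0$ as $\varpi\to0$, uniformly in $R$. Apply Theorem 4.2 with $\kappa_1=\kappa_2=\kappa_0+1$. ∎

**Remark 4.2 (The critical exponent).** Both behaviors occur at $\kappa_0=p-1$. In the plane, Theorem 4.2(1) applies when (8) uses the truncated force $\varpi/r$ of [1], with $\varpi\le R\le R_0$. On the other hand, the profile

$$\varphi_0(s)=\frac{(1-s)^2(1+3s)}s=\frac1s+1-5s+3s^2,\qquad0<s\le1, \tag{19}$$

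satisfies $\varphi_0'+\varphi_0/s-\varphi_0=-11+14s-3s^2$. It is therefore sub-Coulomb with $C=11$ for every $p\ge2$.

**Remark 4.3 (Time triggering is essential).** Parts 1 and 2 of the proof of Theorem 4.2 use only $0\le\kappa(r)\le\kappa_2$, and the inequalities (18) persist for initial points near $z_*$. For any initial state near the deadlock, a burst chosen with knowledge of that state puts one pair exactly at $z_*$, where $\mathcal G_*$ holds it forever. This also works for sub-Coulomb laws. The null set in Theorem 4.1 can therefore be neither removed nor chosen independently of the signal.

### 4.4 Uncertain Agents of Arbitrary Order

**Proposition 4.4.** *Let $U_1,X,\eta>0$, and choose $\tau>0$ with*

$$\big((1+\tau)^{n-1}-1\big)X<\eta,\qquad(n-1)\tau U_1\le\eta .$$

*Suppose that the solution of (9) exists for all time with $\|\dot\xi_i\|\le U_1$, and that $\|x_i^k(0)\|\le X$ for $k\ge2$. Then, for all locally Lipschitz $f_i$ and bounded $w_i$, the solution of (1) and (10) exists for all time and satisfies $\|x_i-\xi_i\|\le2\eta$. If $\xi_i$ is bounded, so are the state and the input of follower $i$.*

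*Proof.* See Appendix A.2. ∎

Suppose now that the saturations are bounded and that (9) meets the hypotheses of Theorem 4.1, with $\varepsilon$ bounding only the leader speed. Item 1 supplies $U_1$ and $d$. With $\eta\le d/8$, the agents (1) keep all distances at least $d/2$. For almost every choice of initial positions,

$$\limsup_{t\to\infty}E(t)\le3\varepsilon T+2\eta ,$$

and the inputs of these solutions are bounded if the leader's path is bounded. No dwell time and no bound on $f_i$ or $w_i$ enters the design.

Conversely, the trapped solutions of Theorem 4.2 have bounded speed. Agents that track them satisfy $E\ge\frac12-2\eta$ for all time.

## 5 Numerical Example

The figures here are evaluations of the formulas above, not simulations.

Take five planar followers with $\Delta=1$, the linear law and the profile (19). Let every follower receive the leader with weight $1$. Let the edges between followers switch arbitrarily, with total incoming weight at most $1$. Then $L=2$, $T=\ln2$ and $h=1/(8\sqrt2)$. The second condition in (11) holds if

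$$20R+275\varpi\le0.0159 ,$$

for example with $R=4\times10^{-4}$ and $\varpi=2.8\times10^{-5}$. Each further interval of length $T$ then divides the bound (13) by more than $e^{55}$. The certified range is very small compared with the formation.

The threshold can be seen directly at the planar deadlock $z_*$ of (16). The eigenvalues there are $2m/r-2$ and $2m'-2$. For the Coulomb force $m=\varpi R/r$, their sum is exactly $-4$, so exchanging the two eigendirections stabilizes the deadlock. The law generated by (19) differs from this force by less than $2\varpi$ on $(0,R]$. Yet for small $R$ and $\varpi$ its eigenvalues sum to about $+2\sqrt2/R$, and the deadlock expands area.

## 6 Conclusion

For consensus with weak short-range repulsion, the Coulomb exponent separates two regimes. Below it, remaining out of formation forces volume to grow, so no schedule of the network can block a set of positive measure. Above it, a bounded number of switches per period can turn an unstable deadlock into a stable one, however long the network rests in between. For saturated laws, both conclusions carry over to uncertain agents of any order through a reference state.

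The results have limits. The range and clearance certified by Theorem 4.1 shrink with the team size, so it does not cover tight formations of bodies of appreciable size. The traps in Theorem 4.2(1) use saturation and precisely timed bursts, and the trapped sets may be very thin. We have not determined whether a sufficiently large lower bound on *every* switching interval restores almost-global convergence above the threshold.

## Appendix A: Safety and Invariance Analysis

### A.1 Invariance of Cluster Radii

A sub-Coulomb force may have a bounded potential, so energy alone does not exclude collisions. We control instead the radius $\operatorname{rad}(S)$ of the smallest ball containing each set $S$ of bodies.

**Lemma A.1.** *In the setting of Theorem 4.1, suppose that $\|v_i+w_i\|\le U$ and $\|\dot x_0\|\le U$ on an interval of existence starting at $0$. Let $d_0$ be the least initial distance and put $\rho_{N+2}=\frac12\min\{d_0,\Delta\}$. For $k=N+1,\dots,2$, choose $0<\rho_k\le\rho_{k+1}/2$ such that*

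$$m(2\rho_k)>4U+4N\,m(\rho_{k+1}/2). \tag{20}$$

*Then all distances remain at least $d=2\rho_2$ on that interval.*

*Proof.* The choice (20) is possible because $m(0^+)=\infty$. We show that the inequalities

$$\operatorname{rad}(S)\ge\rho_{|S|},\qquad2\le|S|\le N+2, \tag{21}$$

are preserved. They hold initially. They always hold for $|S|=N+2$, since such a set contains two passive bodies. As they are closed conditions, it suffices to show that if they all hold at a time $t_1$, each equality remains a valid inequality for a short time afterward.

Suppose $|S|=k\le N+1$ and $\operatorname{rad}(S)=\rho_k$ at $t_1$. Let $c$ be the center of the smallest enclosing ball. For the bodies of $S$ on its boundary, put $\nu_i=(x_i(t_1)-c)/\rho_k$. Minimality of the ball gives convex coefficients $\lambda_i$ with $\sum_i\lambda_i\nu_i=0$, which forces every $\lambda_i\le\frac12$. The function

$$\ell(t)=\sum_i\lambda_i\,\nu_i^\top x_i(t)$$

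satisfies $\ell\le\operatorname{rad}(S)$ at all times, with equality at $t_1$.

Consider a follower $i$ on the boundary at time $t_1$. Every other member of $S$ contributes a nonnegative amount to $\nu_i^\top F_i$. Some boundary body $j$ has $\nu_i^\top\nu_j\le0$. For it, $\nu_i^\top(x_i-x_j)\ge\rho_k$ and $r_{ij}\le2\rho_k$, so it contributes at least $m(2\rho_k)/2$.

By (21), every body outside $S$ is at least $\rho_{k+1}$ from $c$, hence at least $\rho_{k+1}/2$ from $x_i$. At most $N$ bodies act on $i$. Therefore

$$\nu_i^\top F_i\ \ge\ \tfrac12m(2\rho_k)-N\,m(\rho_{k+1}/2)\ >\ 2U. \tag{22}$$

Since $2\rho_k<\Delta$, the set $S$ contains at most one passive body, so followers carry at least half of the total weight $\sum_i\lambda_i$. By (22) and continuity of $F$, we have $\dot\ell>0$ almost everywhere near $t_1$. Thus $\operatorname{rad}(S)\ge\ell\ge\rho_k$ just after $t_1$. ∎

*Proof of Theorem 4.1(1).* If the saturations are bounded, one constant $U$ serves for all times and all signals. Lemma A.1 gives the clearance $d$ and the bound $\|F_i\|\le Nm(d)$, and hence global existence.

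In general, it suffices to bound $e$ on bounded time intervals, because Lemma A.1 then applies on each of them. Put $b_i=v_i+w_i$ and

$$H=\sum_{\{i,j\}}\int_{r_{ij}}^\infty m(r)\,dr\ \ge0,$$

where the sum runs over unordered pairs of bodies.

Since $(N+1)R<\Delta$, no chain of interacting bodies joins the leader to an obstacle. Summing $F_i$ over the followers chained to the leader cancels their mutual forces. Hence $F_0=\sum_{i\in\mathcal N}K(x_0-x_i)$ satisfies $\|F_0\|\le\sqrt N\|F\|$, where $F=(F_1,\dots,F_N)$. It follows that

$$\dot H=-F^\top(F+b)-F_0^\top\dot x_0\ \le\ -\tfrac12\|F\|^2+\|b\|^2+N\varepsilon^2 .$$

The vector $b$ grows at most linearly in $e$. Therefore $\frac d{dt}\big(H+\frac12\|e\|^2\big)\le C_3(1+\|e\|^2)$ for a constant $C_3$, and Gronwall's inequality gives the required bound. ∎

**Remark A.1 (Quasi-polynomial clearance).** For the profile (19), one may take instead

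$$\rho_k=\rho_{N+2}\Big(\frac k{N+2}\Big)^\beta,\qquad\beta=16(1+\ln N),\qquad\rho_{N+2}=\min\Big\{\frac{d_0}2,\frac R{10},\frac{\varpi R}{9U}\Big\}.$$

Indeed, $rm(r)\le2\varpi R$ everywhere, and $rm(r)\ge\varpi R$ for $r\le R/5$. Each $j\in S\setminus\{i\}$ satisfies $\nu_i^\top(x_i-x_j)\ge r_{ij}^2/(2\rho_k)$, so $S$ contributes at least $k\varpi R/(4\rho_k)$ to $\nu_i^\top F_i$.

Among the outside bodies acting on $i$, the $l$-th nearest to $c$ is at least $\rho_{k+l}-\rho_k\ge\beta l\rho_k/k$ from $x_i$. Together they contribute at least $-k\varpi R/(8\rho_k)$. So again $\nu_i^\top F_i>2U$, and $d\ge N^{-O(\log N)}\rho_{N+2}$ for $N\ge2$.

### A.2 Tracking and Boundedness of the Control Input

*Proof of Proposition 4.4.* Drop the index $i$ and put $q_k=(1+\tau\frac d{dt})^kx-\xi$ for $0\le k\le n-1$. Then $q_0=x-\xi$ and $q_{n-1}=y-\xi$. The choice of $\tau$ gives $\|q_k(0)\|<\eta$, and

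$$\tau\dot q_k=-q_k+q_{k+1}-\tau\dot\xi,\qquad k<n-1 .$$

On the maximal interval where $\|q_{n-1}\|<\eta$, downward induction yields

$$\|q_k\|\le\eta+(n-1-k)\tau U_1\le2\eta .$$

For $1\le k\le n-1$ we have $x^{k+1}=\tau^{-k}\sum_{l=0}^k(-1)^{k-l}\binom klq_l$, so these derivatives are bounded. On any bounded time interval, $\xi$ is bounded too, and hence so are $x$ and $f$. There,

$$\frac d{dt}\frac{\|q_{n-1}\|^2}2\ \le\ -\frac{\tau^{n-1}\|q_{n-1}\|^2}{\eta^2-\|q_{n-1}\|^2}+C_4$$

for a constant $C_4$. The right side is negative when $\|q_{n-1}\|$ is close to $\eta$. Thus $\|q_{n-1}\|$ stays away from $\eta$, and the solution extends to all times.

If $\xi$ is bounded on $[0,\infty)$, one constant $C_4$ serves throughout, and $u$ is bounded. ∎
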